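# How Exact Can the Wilks Phenomenon Be in Additive Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized likelihood ratio tests for one component of an additive model have asymptotic null distributions free of the nuisance functions (the Wilks phenomenon), and they attain the minimax rate of testing. We determine how far the first property can be strengthened before the second is lost. Call a test δ-similar if its null rejection probability is always within δ of the nominal level, and put $N=1+\log(1/\delta)/\log n$. Suppose that the tested component has Hölder smoothness $s\ge1$ and the other components have smoothness $\beta$, with $1/s+1/\beta<2$. The design density is unknown and bounded away from zero and infinity, and the errors are i.i.d. with an unknown distribution of bounded variance. For $N$ up to a small multiple of $n$, we prove that the minimax separation of δ-similar tests is of order
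$$(\sqrt N/n)^{2s/(4s+1)}+\sqrt{N/n}.$$
The classical rate is therefore compatible with a Wilks phenomenon of any polynomial accuracy, and with no better accuracy. The lower bound holds even for standard normal errors and for nuisance functions and design densities with any fixed number of derivatives. The test attaining it is δ-similar conditionally on every design and under every i.i.d. error distribution.

*KEY WORDS:* Additive models, generalized likelihood ratio, minimax lower bound, similar tests, Wilks phenomenon.

# 1 INTRODUCTION

Consider a random sample $\{(\mathbf X_i,Y_i)\}_{i=1}^n$ from the additive model
$$Y_i=m_0+\sum_{d=1}^D m_d(X_{di})+\varepsilon_i,\qquad D\ge2,\tag{1.1}$$
and the testing problem
$$H_0:m_D=0\longleftrightarrow H_1:m_D\ne0.\tag{1.2}$$
Fan and Jiang (2005) applied the generalized likelihood ratio (*GLR*) method of Fan, Zhang and Zhang (2001) to (1.2), using backfitting estimators. Their problem is unusual in that the null hypothesis is itself nonparametric. They showed that the limiting null distribution nevertheless does not involve $m_1,\dots,m_{D-1}$, the design densities or the error distribution. They also obtained the rate $n^{-2s/(4s+1)}$ for a component with $s$ derivatives, which is optimal even when the other components are known (Ingster 1993). Chatla (2022) gave related results for smooth backfitting.

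The rate cannot be improved, but the Wilks phenomenon is only a limit statement, and one may hope to make it more exact. In a normal linear model the $F$ statistic is exactly pivotal and loses nothing in rate. In regular problems, bootstrap calibration reduces the dependence on nuisance parameters, and it can be iterated (Beran 1988). How nearly pivotal can a rate-optimal statistic for (1.2) be? If more accuracy is demanded, what is the best remaining rate?

Earlier work treats neighboring questions. The use of analytic continuation to study exactly similar tests goes back to Linnik (1968). Andrews (2012) and Bei and Navjeevan (2026) showed that similarity restricts power in certain nonregular finite-dimensional problems, and van Garderen and van Giersbergen (2021) constructed nearly similar tests for mediation. For conditional independence, Shah and Peters (2020) proved that valid tests are powerless in the absence of smoothness, and Neykov, Balakrishnan and Wasserman (2021) showed that smoothness restores power. Closest to our question, Kim, Neykov, Balakrishnan and Wasserman (2022) found a tension between type I error and power within the family of local permutation tests. These results do not give a minimax rate as a function of the accuracy of the null distribution.

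We find this rate under Condition (A) of Appendix I. That condition specifies Hölder components, an unknown design density bounded above and below, and i.i.d. errors of bounded variance. The upper bound also needs the smoothness relation $1/s+1/\beta<2$. The two bounds match up to constants for all accuracies from a constant down to $n^{-cn}$.

The lower bound applies to all tests, so it limits every recalibration of the *GLR* statistic. It also shows that the oracle property of Fan and Jiang (2005, Remark 3.1) has a limit. With known nuisance components, an exactly similar test attains the classical rate. With unknown ones, superpolynomial accuracy already rules this rate out.

Section 2 defines nearly similar tests. Section 3 states the results, Section 4 constructs the optimal test, and Section 5 discusses limitations. Proofs are in Appendix II.

# 2 NEARLY SIMILAR TESTS

The model consists of all distributions (1.1) that satisfy Condition (A). In particular, $m_D$ lies in a Hölder ball $\mathcal H(s,L)$ with $s\ge1$, and the nuisance components lie in $\mathcal H(\beta,L)$. A test $\phi$ is a measurable function of the sample with values in $[0,1]$, interpreted as a rejection probability. Fix a level $\alpha\in(0,1/2)$ and a target power $\gamma\in(2\alpha,1)$.

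For $0\le\delta\le\alpha$, call $\phi$ **δ-similar** if
$$|E\phi-\alpha|\le\delta\quad\text{for every distribution in the model with }m_D=0.\tag{2.1}$$

This is a quantitative form of the Wilks phenomenon. If the null distribution function of a statistic is always within δ of a fixed continuous distribution function, the corresponding test is δ-similar. Conversely, given a δ-similar test, report a uniform variable on $(0,\alpha)$ when it rejects and a uniform variable on $(\alpha,1)$ otherwise. The null law of this P-value is within δ of the uniform law in total variation.

Fan and Jiang (2005) work conditionally on the design $\mathcal X=(\mathbf X_1,\dots,\mathbf X_n)$. Conditional accuracy implies (2.1). Our lower bound assumes only (2.1), while our test has the stronger conditional property.

Let $\rho_n(\delta)$ be the infimum of those $\rho$ for which some δ-similar test has power at least γ at every distribution in the model with $\|m_D\|_2\ge\rho$. For $\delta>0$ put
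$$N=1+\frac{\log(1/\delta)}{\log n},\qquad r_n=r_n(\delta)=\max\Big\{\Big(\frac{\sqrt N}{n}\Big)^{2s/(4s+1)},\ \sqrt{\frac Nn}\Big\}.\tag{2.2}$$
Constants may depend on α, γ and the constants in Condition (A). They never depend on $n$, δ or $\phi$.

# 3 THE PRICE OF AN ACCURATE WILKS PHENOMENON

## 3.1 Lower Bound

Let $\Pi_\phi(g)$ be the power of $\phi$ when the design is uniform, the errors are $\mathcal N(0,1)$, and the regression function is $g(x_D)$.

**Theorem 3.1** *Suppose that Condition (A) holds. For every $\eta>0$ there are $c>0$ and $n_0$ such that the following hold whenever $n\ge n_0$, $0<\delta\le\alpha$ and $\phi$ is δ-similar.*

*(i) $\Pi_\phi(g)\le\alpha+\delta+\eta$ for every $g\in\mathcal H(s,L)$ with $\|g\|_\infty\le c\sqrt{N/n}$.*

*(ii) If $N\le n$, then $\Pi_\phi(g)\le\alpha+\delta+\eta$ for some $g\in\mathcal H(s,L)$ with $\int g=0$ and $\|g\|_2\ge c(\sqrt N/n)^{2s/(4s+1)}$.*

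*It suffices that (2.1) hold for $\mathcal N(0,1)$ errors.*

Part (i) covers tests tailored to a single alternative. Thus root-$n$ power against a linear component is also incompatible with superpolynomial accuracy. If $\delta\le n^{-Cn}$ with $C$ large, and in particular for exactly similar tests, part (i) covers every $g\in\mathcal H(s,L)$.

The role of $N$ has a simple explanation. At the design points, a function of $X_D$ can be interpolated by a function of $X_1$ whose derivatives are polynomially large in $n$. An alternative shrunk by a power of $n$ thus resembles a null model. The power is analytic in the size of the signal, and staying within δ of α on an interval of length $n^{-C}$ forces it to be flat to an order proportional to $N$.

The interpolant depends on the design, whereas (2.1) concerns only nuisance functions fixed in advance. The main step of the proof, Lemma 3, overcomes this by differentiating the rejection probability with respect to the design density.

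**Remark 3.1** Suppose that a test has level α and power at least $\alpha-\delta$ at every alternative. By continuity it satisfies (2.1) for normal errors. Theorem 3.1 therefore also applies to nearly unbiased tests.

## 3.2 Upper Bound

**Theorem 3.2** *Suppose that Condition (A) holds and $1/s+1/\beta<2$. There are $c_1\in(0,1)$, $C$ and $n_0$ such that, for $n\ge n_0$ and $0<\delta\le\alpha$ with $N\le c_1n$, the test $\phi^*$ of Section 4 has the following properties.*

*(i) Under $H_0$, $|E(\phi^*\mid\mathcal X)-\alpha|\le\delta$ for every design. This holds for any i.i.d. errors independent of the design, without moment conditions.*

*(ii) $E\phi^*\ge\gamma$ whenever $\|m_D\|_2\ge Cr_n(\delta)$.*

The smoothness relation holds when $s,\beta\ge1$ and they are not both equal to one. It includes the usual setting of local linear fitting, $s=\beta=2$.

**Remark 3.2** If the nuisance components are known, or are polynomials of degree less than $\lceil\beta\rceil$, the bias terms in the proof of (i) vanish. The test built with $\delta=\alpha$ is then exactly similar and attains the rate $n^{-2s/(4s+1)}$. The loss in Theorem 3.1 is due to the nonparametric null hypothesis.

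## 3.3 The Minimax Rate

**Theorem 3.3** *Suppose that Condition (A) holds and $1/s+1/\beta<2$. For large $n$, uniformly over $0<\delta\le\alpha$ with $N\le c_1n$,*
$$\rho_n(\delta)\asymp r_n(\delta).$$
*Moreover, for any sequence $\delta_n\in(0,\alpha]$,*

*(i) $\rho_n(\delta_n)=O(n^{-2s/(4s+1)})$ if and only if $\log(1/\delta_n)=O(\log n)$;*

*(ii) $\rho_n(\delta_n)\to0$ if and only if $\log(1/\delta_n)=o(n\log n)$.*

The two terms of (2.2) meet at $N=n^{1/(2s+1)}$. Below this point, accuracy $n^{-A}$ has the same effect, up to constants, as dividing the sample size by $\sqrt{1+A}$. Above it, the rate no longer depends on $s$. The smoothness of the nuisance components and of the design density affects only the constants.

# 4 CONSTRUCTION OF THE TEST

The test uses independent contrasts that are almost symmetric under $H_0$. We apply a sign-change test of very small level to them. We then enlarge its rejection rule so that the remaining asymmetries cancel to high order. Removing linear nuisance effects while preserving an invariance of the errors is also the idea behind the exact test of Lei and Bickel (2021).

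## 4.1 Nearly Symmetric Contrasts

With $C_0$ as in Condition (A), put
$$\epsilon=\frac1{4D},\qquad \kappa=\frac\epsilon2\min\Big\{1,\,2\beta-1-\frac\beta s\Big\}>0,\qquad a_0=\frac1{2C_0^4}.$$
Let $U$ be a large integer and let $C_1,C_2\ge1$ be large constants, all chosen in the proof. Set
$$k=\lceil C_1r_n^{-1/s}\rceil,\quad R=\lceil C_2N\rceil,\quad G=\Big\lfloor\frac{n}{16C_0UkR}\Big\rfloor,\quad M=\lceil2N/\kappa\rceil.$$
We speak of Case I when $N\le n^{1-\epsilon}$, and of Case II otherwise.

1. Divide the range of $X_D$ into equal bins $I_0,\dots,I_{k-1}$. Draw $U$ independent uniform shifts from $\{0,\dots,k-1\}$. For each shift $u$ and each $j$, form the *edge* $e=(j,j')$ with $j'=j+u \bmod k$. There are $Uk$ edges, counted with multiplicity.

2. Divide the range of $(X_1,\dots,X_{D-1})$ into $Q$ congruent cubes, where $Q=1$ in Case I and $Q=\lceil n^{1/(2D)}\rceil^{D-1}$ in Case II. Assign the indices $l=1,\dots,2R$ cyclically to the cubes.

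3. For each edge $e=(j,j')$ and each $l$, form $G$ pairs of observations from the cube of $l$. The first member of a pair has $X_D\in I_j$ and the second has $X_D\in I_{j'}$. Fill these places in a fixed order, always taking the eligible unused observation of smallest index. If the observations run out, reject with probability α and stop.

4. For each $(e,l)$, let $\Delta\mathbf Y\in\mathbb R^G$ be the vector of within-pair differences of the responses. For a function $h$ of the covariates, define $\Delta h$ in the same way. Put
$$W_{el}=G^{-1/2}\mathbf w^T\Delta\mathbf Y+Z_{el},\tag{4.1}$$
where the $Z_{el}$ are independent auxiliary $\mathcal N(0,1)$ variables.

The weight vector $\mathbf w=\mathbf w_{el}$ is defined as follows. In Case II, $\mathbf w=\mathbf 1$. In Case I, let $\mathcal S$ consist of the sums $\sum_{d<D}h_d(x_d)$ in which each $h_d$ is a polynomial of degree less than $\lceil\beta\rceil$ on each of $J=\lfloor a_0G/(D\lceil\beta\rceil)\rfloor$ equal intervals. Then $\mathbf w$ is the residual of $\mathbf 1$ after orthogonal projection on $\{\Delta h:h\in\mathcal S\}$. In both cases
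$$\mathbf w^T\mathbf 1=\|\mathbf w\|^2\le G.\tag{4.2}$$

## 4.2 The Rejection Rule

Put
$$V_e=\sum_{l>R}W_{el},\qquad \Sigma=\sum_e\sum_{l\le R}V_e^2W_{el}^2,\qquad t_n=M\log9+2\log(2/\alpha),$$
and define
$$\mathcal A=\Big\{\boldsymbol\sigma\in\{-1,1\}^{UkR}:\ \sum_e\sum_{l\le R}\sigma_{el}V_e|W_{el}|>\sqrt{2t_n\Sigma}\Big\}.$$
By Hoeffding's inequality, $\mathcal A$ has uniform measure at most $\exp(-t_n)=(\alpha/2)^29^{-M}$.

Lemma 4 provides a $[0,1]$-valued function $F_{\mathcal A}$ that equals one on $\mathcal A$ and for which $F_{\mathcal A}-\alpha$ is orthogonal to all polynomials of degree at most $M$. Fix one such function for each possible set $\mathcal A$. The test $\phi^*$ rejects with probability
$$F_{\mathcal A}\big((\operatorname{sign}W_{el})_{e,\,l\le R}\big).$$

# 5 DISCUSSION

## 5.1 Other Tests

The price found here is for pivotality. If one asks only that the size be at most α, Theorem 3.2 with level $\alpha/2$ and $\delta=\alpha/2$ gives the classical rate. It also matters that the design density is unknown. When it is known, conditional randomization (Candès, Fan, Janson and Lv 2018) gives exactly similar tests.

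In a $k$-dimensional normal mean problem, testing at level $\exp(-N)$ requires squared separation of order $(\sqrt{kN}+N)/n$; see Kim (2026). Balancing this against $k^{-2s}$ gives $r_n^2$. In this sense accuracy δ costs as much as a significance level of about $\delta^{1/\log n}$.

## 5.2 Extension

The test $\phi^*$ shows that the lower bound is sharp, but it is not a practical proposal. It uses the constants of Condition (A), and $F_{\mathcal A}$ solves a linear program of exponential size. Like other nearly similar tests, it sometimes rejects on little evidence (Perlman and Wu 1999). We have not determined the sharp constants, or the rate when $1/s+1/\beta\ge2$. Theorem 3.1 remains valid in that range.

# APPENDIX I: Condition (A)

For $s>0$ and $j=\lceil s\rceil-1$, let $\mathcal H(s,L)$ consist of the functions $g$ on $[0,1]$ whose derivatives of orders $0,\dots,j$ are bounded by $L$ and which satisfy $|g^{(j)}(x)-g^{(j)}(x')|\le L|x-x'|^{s-j}$. Let $\|\cdot\|_{C^\ell}$ be the largest supremum norm among the partial derivatives of orders $0,\dots,\ell$.

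1. $D\ge2$ is fixed and the intercept $m_0$ is arbitrary. The errors are i.i.d. and independent of the covariates, with mean zero and variance at most one. The bound one is a choice of scale.
2. The $\mathbf X_i$ are i.i.d. with a density from a class $\mathcal P$ of densities on $[0,1]^D$. Every $p\in\mathcal P$ satisfies $1/C_0\le p\le C_0$.
3. For some integer $\ell$ and some $\eta_0>0$, the class $\mathcal P$ contains every density with $\|p-1\|_{C^\ell}\le\eta_0$.
4. $m_1,\dots,m_{D-1}\in\mathcal H(\beta,L)$, where $\beta,L>0$.
5. $m_D\in\mathcal H(s,L)$, where $s\ge1$, and $\int_0^1m_D=0$.

# APPENDIX II: PROOFS

Throughout, $n$ exceeds a threshold that does not depend on δ or $\phi$, and $C$ denotes constants that may change from line to line.

Lemmas 1–3 concern the lower bound. Increase $\ell$ if necessary so that $\ell\ge\beta$, and put $B=8\ell+10$. Let $\phi$ satisfy (2.1) for $\mathcal N(0,1)$ errors. Averaging over permutations, we may assume that $\phi$ is symmetric in the observations. Let $\psi=\phi-\alpha$, so that $|\psi|\le1$, and let $\varphi$ be the standard normal density.

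For integrable $p$ and bounded $f$, possibly complex valued, define
$$\Psi(p,f)=\int\psi(\mathbf x,\mathbf y)\prod_{i=1}^np(\mathbf x_i)\,\varphi\big(y_i-f(x_{1i})\big)\,d\mathbf x\,d\mathbf y.$$
We use the elementary relations
$$\int|\varphi(y-z)|\,dy=e^{(\operatorname{Im}z)^2/2}\quad(z\in\mathbb C),\qquad\int|\varphi(y-\mu)-\varphi(y)|\,dy\le|\mu|\quad(\mu\in\mathbb R).\tag{A.1}$$

**Lemma 1** *Let $H$ be entire. Suppose that $|H|\le H_*$ on $[0,\tau]$, where $0<\tau\le1$, and $|H|\le H^*$ on the circle $|z|=\varrho\ge2$. Then for every integer $q\ge1$,*
$$|H(1)|\le H_*(6/\tau)^q+2H^*(2/\varrho)^q.$$

**Proof.** Interpolate $H$ at the points $j\tau/q$, $j=1,\dots,q$. At $z=1$ the Lagrange polynomial has modulus at most
$$H_*\sum_{j=1}^q\frac{(q/\tau)^{q-1}}{(j-1)!(q-j)!}=H_*\frac{(2q/\tau)^{q-1}}{(q-1)!}\le H_*(6/\tau)^q.$$
Hermite's contour formula bounds the interpolation error at $z=1$ by $H^*\varrho/(\varrho-1)^{q+1}\le2H^*(2/\varrho)^q$. ∎

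The next lemma extends similarity to signed densities and to nuisance functions far outside the smoothness class.

**Lemma 2** *Let $\nu\ge1$ be an integer with $\delta\le n^{-9(B+1)\nu}$. Suppose that real functions $p$ and $f$ satisfy*
$$\|p-1\|_1\le n^{-2},\qquad\|f\|_\infty\le n^{-2},\qquad\|p\|_{C^\ell},\ \|f\|_{C^\ell}\le n^{B-1}.$$
*Then $|\Psi(p,f)|\le n^{-8\nu}$.*

**Proof.** Put $h=p/\!\int p-1$. Then $\int h=0$, $\|h\|_1\le3n^{-2}$ and $\|h\|_{C^\ell}\le3n^{B-1}$. The function $H(z)=\Psi(1+zh,zf)$ is entire.

For $0\le z\le n^{-B}$ we have $1+zh\in\mathcal P$ and $zf\in\mathcal H(\beta,L)$, so $|H(z)|\le\delta$ by (2.1). For $|z|=n$, (A.1) gives $|H(z)|\le(1+3/n)^ne^{1/(2n)}\le e^4$. Lemma 1 with $q=9\nu$ yields
$$|\Psi(p,f)|=\Big(\int p\Big)^n|H(1)|\le2\big\{(6/n)^{9\nu}+2e^4(2/n)^{9\nu}\big\}\le n^{-8\nu}$$
for large $n$, uniformly in $\nu$. ∎

We now discretize the alternative. Let $K=n^4$. Choose smooth functions $u$ and $v$ on $\mathbb R$, with $j$th derivatives bounded by $CK^j$ for $0\le j\le\ell$, such that:

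- $u$ is a probability density supported in $[1/K,1-1/K]$, and $\int_0^1|u-1|\le C/K$;
- $0\le v\le1$, $v=1$ on $[1/K,1-1/K]$, and $v=0$ outside $(0,1)$.

For $a,b\in\{0,\dots,K-1\}$, define a density on $[0,1]^D$ by
$$p_{ab}(\mathbf x)=K^2u(Kx_1-a)\,u(Kx_D-b).$$
These densities have disjoint supports and satisfy $\|p_{ab}\|_{C^\ell}\le CK^{2\ell+2}\le n^{B-1}$. Their average $\bar p$ satisfies $\|\bar p-1\|_1\le C/K$.

Draw $(a_i,b_i)$, $i=1,\dots,n$, independently and uniformly, and then draw $\mathbf X_i$ from $p_{a_ib_i}$. Call $i$ *isolated* if $a_i\ne a_{i'}$ for all $i'\ne i$. For $g\in\mathcal H(s,L)$, put $\mu_i=g(b_i/K)\,I\{i\text{ is isolated}\}$ and
$$A_g(t)=E\int\psi(\mathcal X,\mathbf y)\prod_{i=1}^n\varphi(y_i-t\mu_i)\,d\mathbf y,\qquad t\in\mathbb C.$$
This is an entire function of $t$. All indices are isolated with probability at least $1-n^2/K$. Also $g$ is $L$-Lipschitz, and the law of $\mathcal X$ is within $Cn/K$ of the uniform law in $L_1$. With (A.1), these facts give
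$$|A_g(1)-\{\Pi_\phi(g)-\alpha\}|\le Cn^{-2},\qquad|A_g(0)|\le\delta+Cn^{-2}.\tag{A.2}$$

**Lemma 3** *Let $\nu\ge1$ be an integer with $\delta\le n^{-9(B+1)\nu}$. Then $|A_g(t)|\le2n^{-\nu}$ for all $g\in\mathcal H(s,L)$ and all real $|t|\le n^{-3}$.*

**Proof.** Expanding the product gives $A_g(t)=\sum_{S\subseteq\{1,\dots,n\}}A_S$, where
$$A_S=E\int\psi\prod_{i\in S}\{\varphi(y_i-t\mu_i)-\varphi(y_i)\}\prod_{i\notin S}\varphi(y_i)\,d\mathbf y.$$
Since $|t\mu_i|\le n^{-2}$, (A.1) gives $|A_S|\le n^{-2|S|}$. The sets with $|S|>\nu$ therefore contribute at most $\sum_{j>\nu}n^{-j}\le n^{-\nu}$.

Now let $|S|=j\le\nu$. By symmetry take $S=\{1,\dots,j\}$. The integrand vanishes unless every member of $S$ is isolated. Condition on $(a_i,b_i)_{i\le j}$, with $a_1,\dots,a_j$ distinct. Isolation then requires each remaining $a_i$ to avoid $\{a_1,\dots,a_j\}$. Thus each remaining design point is integrated against
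$$p_0=K^{-2}\sum_{a\notin\{a_1,\dots,a_j\}}\sum_bp_{ab}.$$

For $T\subseteq S$ let
$$f_T(x)=t\sum_{i\in T}g(b_i/K)\,v(Kx-a_i).$$
Then $f_T(x_1)=0$ on the support of $p_0$, and $f_T(x_1)=t\,g(b_i/K)I\{i\in T\}$ on the support of $p_{a_ib_i}$ for $i\le j$. The conditional value of $A_S$ is therefore $\sum_{T\subseteq S}(-1)^{j-|T|}I_T$, where
$$I_T=\int\psi\prod_{i\le j}p_{a_ib_i}(\mathbf x_i)\prod_{i>j}p_0(\mathbf x_i)\prod_{i=1}^n\varphi\big(y_i-f_T(x_{1i})\big)\,d\mathbf x\,d\mathbf y.$$

Put $p_w=p_0+\sum_{i\le j}w_ip_{a_ib_i}$. The map $w\mapsto\Psi(p_w,f_T)$ is a polynomial of degree at most $n$, and the symmetry of ψ gives
$$\frac{\partial^j\Psi(p_w,f_T)}{\partial w_1\cdots\partial w_j}\Big|_{w=0}=n(n-1)\cdots(n-j+1)\,I_T.$$
For $w\in[-1/K,1/K]^j$ we have $\|p_w-1\|_1\le(C+2n)/K\le n^{-2}$. Because the summands of $p_w$ have disjoint supports, as do those of $f_T$, the other conditions of Lemma 2 hold as well. Hence $|\Psi(p_w,f_T)|\le n^{-8\nu}$ on this cube.

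Bernstein's inequality states that a polynomial $P$ of degree at most $n$ satisfies $|P'(0)|\le nK\sup_{|x|\le1/K}|P(x)|$. Applying it in each variable gives $|I_T|\le n^{5j-8\nu}$. The sets with $|S|\le\nu$ thus contribute at most
$$\sum_{j\le\nu}\binom nj2^jn^{5j-8\nu}\le e^2n^{-2\nu}\le n^{-\nu}.\qquad∎$$

**Proof of Theorem 3.1.** Let $c\in(0,1]$ be small. For each part we construct an entire function $H$ such that
$$|H(z)|\le\exp(c^2N|z|^2)\quad\text{for all }z\in\mathbb C.\tag{A.3}$$
We then bound $H(1)$.

**(a) A single alternative.** For part (i), take $H=A_g$. Since $\sum_i\mu_i^2\le n\|g\|_\infty^2\le c^2N$, (A.1) gives (A.3).

**(b) A mixture of alternatives.** For part (ii), we use the random sign prior of Ingster (1993). Put $\rho=(\sqrt N/n)^{2s/(4s+1)}$ and, in this proof only, $k=\lceil\rho^{-1/s}\rceil\le n$. Fix a nonzero smooth function ζ supported in $(0,1)$, with $|\zeta|\le1$ and $\int\zeta=0$. For independent uniform signs $\xi_j$, let
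$$g_\xi(x)=c\rho\sum_{j=0}^{k-1}\xi_j\zeta(kx-j).$$
Then $\int g_\xi=0$ and $\|g_\xi\|_2=c\rho\|\zeta\|_2$. Since $\rho k^s\le2^s$, we have $g_\xi\in\mathcal H(s,L)$ for small $c$. The function $E_\xi A_{g_\xi}(t)$ is even and entire, so it equals $H(t^2)$ for an entire function $H$.

Let $n_j$ count the indices with $b_i/K\in[j/k,(j+1)/k)$. These counts are multinomial with probabilities $\pi_j\le2/k$. Write $\boldsymbol\mu_\xi$ for the vector $(\mu_i)$ belonging to $g_\xi$, and put
$$\mathcal L_t=E_\xi\exp\big(t\boldsymbol\mu_\xi^T\mathbf y-t^2\|\boldsymbol\mu_\xi\|^2/2\big).$$
With $\mathbf y$ standard normal, $\xi'$ an independent copy of ξ, and $x=c^2\rho^2|t|^2$,
$$E_{\mathbf y}|\mathcal L_t|^2=E_{\xi,\xi'}\exp(|t|^2\boldsymbol\mu_\xi^T\boldsymbol\mu_{\xi'})\le\prod_j\cosh(xn_j).$$
Since $H(t^2)=E(\psi\mathcal L_t)$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}|H(t^2)|^2&\le E\prod_j\cosh(xn_j)=E_\xi\Big(\cosh x+\sinh x\sum_j\pi_j\xi_j\Big)^n\\&\le(\cosh x)^nE_\xi\exp\Big(n\tanh x\sum_j\pi_j\xi_j\Big)\\&\le\exp(nx^2/2+n^2x^2/k)\le\exp(2n^2x^2/k).\end{aligned}$$
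As $n^2\rho^4/k\le N$, this proves (A.3).

**(c) Conclusion.** Put $B'=63(B+1)$ and $q=\lfloor(N-1)/B'\rfloor$. Choose $N_0$ so that $N\ge N_0$ implies $q\ge N/(2B')$ and $4\cdot2^{-q}\le\eta/2$.

Suppose first that $N\ge N_0$. Since $\delta=n^{-(N-1)}$, Lemma 3 applies with $\nu=7q$. In both (a) and (b) it gives $|H|\le2n^{-7q}$ on $[0,n^{-6}]$. If $128B'c^2\le\log2$, Lemma 1 with $\varrho=8$ yields
$$|H(1)|\le2(6/n)^q+2e^{64c^2N}4^{-q}\le4\cdot2^{-q}\le\eta/2.$$

Suppose next that $N<N_0$. By (A.3), $|H|\le e$ on the disc of radius $1/(c\sqrt{N_0})$. For small $c$, the Schwarz lemma gives $|H(1)-H(0)|\le2ec\sqrt{N_0}\le\eta/2$.

In either case, (A.2) shows that $\Pi_\phi(g)$ in (a), and $E_\xi\Pi_\phi(g_\xi)$ in (b), are at most $\alpha+\delta+\eta$. In (b) the same bound then holds for some ξ. Replacing $c$ by $c\|\zeta\|_2$ completes the proof. ∎

The remaining lemmas concern the upper bound. Functions on the discrete cube without low-order Fourier coefficients are called correlation immune (Siegenthaler 1984). Dachman-Soled et al. (2015) studied them through duality and hypercontractivity, the two tools used next.

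**Lemma 4** *Give a discrete cube $\{-1,1\}^m$ the uniform measure, and let $\mathcal A$ be a subset of measure at most $(\alpha/2)^29^{-M}$. There is a function $F$ with values in $[0,1]$ such that $F=1$ on $\mathcal A$ and $E\{(F-\alpha)P\}=0$ for every polynomial $P$ of degree at most $M$.*

**Proof.** Bonami's lemma states that $EP^4\le9^M(EP^2)^2$ for such $P$ (O'Donnell 2014, Chapter 9). Combined with Hölder's inequality $EP^2\le(E|P|)^{2/3}(EP^4)^{1/3}$, it gives $EP^2\le9^M(E|P|)^2$. By the Cauchy–Schwarz inequality, $E(|P|I_{\mathcal A})\le(\alpha/2)E|P|$, and hence
$$E(|P|I_{\mathcal A})\le\alpha E(|P|I_{\mathcal A^c}).$$
The linear functional $PI_{\mathcal A^c}\mapsto(1-\alpha)E(PI_{\mathcal A})$ is therefore well defined and has norm at most α on a subspace of $L_1(\mathcal A^c)$. By the Hahn–Banach theorem it equals $E(hPI_{\mathcal A^c})$ for some $h$ with $|h|\le\alpha$. Take $F=1$ on $\mathcal A$ and $F=\alpha-h$ on $\mathcal A^c$. ∎

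**Lemma 5** *Let $W=\xi+Z+b$, where ξ is symmetric, $Z\sim\mathcal N(0,1)$ is independent of ξ, and $b$ is a constant. Then $\theta=E(\operatorname{sign}W\mid|W|)$ satisfies $E\theta^2\le b^2$.*

**Proof.** Let $h_\pm$ be the densities of $\xi+Z\pm b$, so that $h_+(-w)=h_-(w)$. Convolution does not increase Hellinger distance, and therefore
$$E\theta^2=\frac12\int\frac{(h_+-h_-)^2}{h_++h_-}\le\int\big(\sqrt{h_+}-\sqrt{h_-}\big)^2\le2(1-e^{-b^2/2})\le b^2.\qquad∎$$

**Lemma 6** *If $g\in\mathcal H(s,L)$, $s\ge1$, $0<r\le1$ and $\|g\|_2\ge r$, then $\|g'\|_2\le Cr^{-1/s}\|g\|_2$.*

**Proof.** Divide $[0,1]$ into equal intervals of length $h\in[r^{1/s}/2,r^{1/s}]$. On each interval, a Taylor polynomial $P$ of degree $\lceil s\rceil-1$ satisfies $|g-P|\le Lh^s$ and, almost everywhere, $|g'-P'|\le Lh^{s-1}$. By scaling and equivalence of norms, $\|P'\|_2\le Ch^{-1}\|P\|_2$ on that interval. Summing over the intervals gives $\|g'\|_2\le Ch^{-1}(\|g\|_2+h^s)$, and $h^s\le\|g\|_2$. ∎

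**Proof of Theorem 3.2.** The constants are chosen in the order $U$, $C_1$, $C_2$, the separation constant $C_3\ge1$, $c_1$, and $n_0$. The proof has four steps.

**(a) The nuisance bias.** By (2.2), $k\le2C_1\min\{n^{2/5},(n/N)^{1/(2s)}\}$. For $c_1$ small it follows that $G\ge1$ and
$$G\ge C^{-1}(n/N)^{1-1/(2s)},\qquad\frac n{32C_0U}\le GkR\le\frac n{16C_0U}.\tag{A.4}$$
Let $f=\sum_{d<D}m_d$. The intercept cancels in (4.1), and $f$ contributes $b_{el}=G^{-1/2}\mathbf w^T\Delta f$.

In Case I, $G\to\infty$ uniformly, so $J\ge G/C$. The function $f$ is within $CJ^{-\beta}$ of $\mathcal S$ in supremum norm. By (4.2), $|b_{el}|\le\bar b:=CG^{1/2-\beta}$, and (A.4) gives
$$UkR\,\bar b^2\le CnG^{-2\beta}\le CN(n/N)^{-(2\beta-1-\beta/s)}\le CNn^{-2\kappa}.$$

In Case II, the members of a pair share a cube of side at most $n^{-2\epsilon}$. Since $\beta>1/2$, we have $|b_{el}|\le\bar b:=C\sqrt G\,n^{-\epsilon}$, and
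$$UkR\,\bar b^2\le Cn^{1-2\epsilon}\le CNn^{-2\kappa}.$$

Thus in both cases, for large $n$,
$$\mathcal B:=UkR\,\bar b^2\le Nn^{-\kappa}/3.\tag{A.5}$$

**(b) The null rejection probability.** Condition on the design and the shifts. If the observations run out, the rejection probability is exactly α. Otherwise the $W_{el}$ are independent, because they use disjoint observations. Each has the form in Lemma 5 with $b=b_{el}$, because differences of i.i.d. errors are symmetric.

Condition further on all $V_e$ and on all $|W_{el}|$ with $l\le R$. Then $\mathcal A$ is fixed, and the signs are independent with means $\theta_{el}$. Expand $F_{\mathcal A}$ in monomials, with coefficients $\hat F(S)$. By Lemma 4, the conditional rejection probability is
$$\alpha+\sum_{|S|>M}\hat F(S)\prod_{(e,l)\in S}\theta_{el},\qquad\text{where }\sum_S\hat F(S)^2\le1.$$
Each $\theta_{el}$ is a function of $|W_{el}|$, so these variables are independent given the design and the shifts. The Cauchy–Schwarz and Jensen inequalities, Lemma 5, (A.5) and $j!\ge(j/3)^j$ now give
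$$|E(\phi^*\mid\mathcal X)-\alpha|\le\Big(\sum_{j>M}\frac{\mathcal B^j}{j!}\Big)^{1/2}\le\Big(\sum_{j>M}n^{-\kappa j}\Big)^{1/2}\le n^{-\kappa M/2}\le n^{-N}\le\delta.$$
This proves part (i).

**(c) The contrasts under the alternative.** Call the product of a cube and a bin a cell. Since $Q\le2R$, each cube receives at most $4R/Q$ indices $l$. Each cell must therefore supply at most $8URG/Q\le n/(2C_0kQ)$ observations, which is at most half its expected count. As $kQ\le Cn^{9/10}$, Chernoff's bound shows that the probability of running out is at most $kQ\exp\{-n/(8C_0kQ)\}=o(1)$.

We may therefore compute the power as though the sample were an infinite i.i.d. sequence. Given the shifts, the selected observations are then independent, each with the conditional law of its cell. In particular the $W_{el}$ are independent.

We claim that
$$a_0G\le E\|\mathbf w\|^2\le G.\tag{A.6}$$
Only the lower bound in Case I needs proof. The nuisance covariates of a pair have joint density at least $C_0^{-4}=2a_0$. We may thus generate each pair so that, with probability $2a_0$, its nuisance covariates are drawn uniformly. Let Γ be the set of pairs so drawn. Then
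$$\|\mathbf w\|^2\ge\min_{h\in\mathcal S}\sum_{i\in\Gamma}\{1-(\Delta h)_i\}^2.$$
Exchanging the nuisance covariates within a pair in Γ preserves their law and changes the sign of $(\Delta h)_i$. The law of the minimum is thus unchanged if the ones are replaced by independent uniform signs. Averaging over these signs shows that its expectation is at least $E|\Gamma|-\dim\mathcal S\ge2a_0G-a_0G$. This proves (A.6).

Write $g=m_D$, and suppose that $\rho=\|g\|_2\ge C_3r_n$. Let $g_j$ be the Lebesgue average of $g$ over $I_j$, and let $o_j=\int_{I_j}|g'|$. Lemma 6 gives
$$\sum_jo_j^2\le k^{-1}\|g'\|_2^2\le Ck\rho^2/C_1^2,\tag{A.7}$$
with $C$ depending only on $s$ and $L$. Since $|g-g_j|\le o_j$ on $I_j$, for large $C_1$ we obtain $k\rho^2/2\le\sum_jg_j^2\le k\rho^2$. Also $\sum_jg_j=0$.

For a uniform shift $u$, the sum $\sum_j(g_j-g_{j+u})^2$ has mean $2\sum_jg_j^2$ and is at most $4\sum_jg_j^2$. It is therefore at least $\sum_jg_j^2$ with probability at least $1/3$. Choose $U$ with $(2/3)^U\le(1-\gamma)/3$. For $e=(j,j')$ put $d_e=\sqrt G\,(g_j-g_{j'})$, and let $\Lambda=Gk\rho^2$. With probability at least $1-(1-\gamma)/3$,
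$$\Lambda/2\le\sum_ed_e^2\le4U\Lambda.\tag{A.8}$$
Fix shifts for which (A.8) holds.

Let $\omega_e=\sqrt G(o_j+o_{j'})+\bar b$. By (4.2), the conditional mean of $W_{el}$ given the covariates is within $\omega_e$ of $d_e\|\mathbf w\|^2/G$, and its conditional variance is at most 3. By (A.6), $EW_{el}$ is within $\omega_e$ of $ad_e$ for some $a\in[a_0,1]$. With $\lambda_e=(|d_e|+\omega_e)^2$, we also have
$$(EW_{el})^2\le\lambda_e,\qquad EW_{el}^2\le3+\lambda_e.\tag{A.9}$$
By (A.4), $R\Lambda\ge n\rho^2/(32C_0U)\ge N/(32C_0U)$. Together with (A.5) and (A.7), this gives
$$\sum_e\omega_e^2\le\{CU/C_1^2+o(1)\}\Lambda,\tag{A.10}$$
with $C$ independent of $C_1$.

**(d) The power.** Put $V_e'=\sum_{l\le R}W_{el}$ and $T=\sum_eV_eV_e'$. The test rejects whenever $T>\sqrt{2t_n\Sigma}$, since the sign vector then lies in $\mathcal A$. For large $C_1$, (A.8), (A.10) and the Cauchy–Schwarz inequality give $\sum_e\lambda_e\le C\Lambda$ and
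$$ET\ge R^2\sum_e\big(a_0^2d_e^2-2|d_e|\omega_e-\omega_e^2\big)\ge a_0^2R^2\Lambda/4.$$
By independence and (A.9), $E\Sigma\le\mathcal V$ and $\operatorname{Var}(T)\le2\mathcal V$, where
$$\mathcal V=\sum_e\{R(3+\lambda_e)+R^2\lambda_e\}\,R(3+\lambda_e)\le C(R^2k+R^3\Lambda+R^3\Lambda^2).$$

If $T\le\sqrt{2t_n\Sigma}$, then $T\le ET/2$ or $8t_n\Sigma\ge(ET)^2$. Since $1\le t_n\le CN$, the Chebyshev and Markov inequalities give
$$P\big(T\le\sqrt{2t_n\Sigma}\big)\le\frac{16t_n\mathcal V}{(ET)^2}\le C\Big\{\frac{Nk}{n^2\rho^4}+\frac N{n\rho^2}+\frac NR\Big\}\le C\big(C_3^{-4}+C_3^{-2}+C_2^{-1}\big).$$
The last step uses $n^2r_n^{4+1/s}\ge N$ and $nr_n^2\ge N$. The constant $C$ in this display does not depend on $C_2$ or $C_3$, so they can be chosen to make the bound at most $(1-\gamma)/3$. Adding the probabilities that (A.8) fails and that the observations run out proves part (ii). ∎

**Proof of Theorem 3.3.** Theorem 3.2 gives $\rho_n(\delta)\le Cr_n(\delta)$. For the converse, take $\eta<\gamma-2\alpha$ in Theorem 3.1, so that $\alpha+\delta+\eta<\gamma$. Part (ii) of that theorem gives the first term of (2.2). Part (i), applied to $g(x)=\min(c,L)\sqrt{N/n}\,(x-1/2)$, gives the second.

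Finally, $\rho_n(\delta)$ is nonincreasing in δ, so it is bounded away from zero when $N\ge c_1n$. For $N\le c_1n$, we have $r_n=O(n^{-2s/(4s+1)})$ exactly when $N=O(1)$, and $r_n\to0$ exactly when $N=o(n)$. This proves (i) and (ii). ∎
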